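\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PC}{\texttt{Pure-Circuit}}
\newcommand{\GC}{\texttt{GCircuit}}
\newcommand{\NOR}{\textsf{NOR}}
\newcommand{\PUR}{\textsf{PURIFY}}
\newcommand{\Stop}{\texttt{stop}}
\newcommand{\Pass}{\texttt{pass}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\gap}{gap}

\title{A Short Proof of the Hardness of Stationary\\ Markov Equilibrium in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daskalakis, Golowich and Zhang that
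stationary Markov perfect equilibria, Nash or coarse correlated, are \PPAD-hard
to approximate within a constant in two-player turn-based stochastic games with
discount factor $1/2$. Our hard game is played on the diagram of a \PC{} instance,
and every move is a choice between stopping and passing. We read the solution of
the circuit from the players' values, whereas earlier proofs read it from their
action probabilities. Distant rewards then cause no error term, and one lemma
covers every state. The argument applies unchanged to each fixed discount factor.
At discount factor $1/2$ it gives hardness at accuracy $1/392$.
\end{abstract}

\section{Introduction}

Stochastic games \cite{Sha53} describe agents who jointly steer a system from
state to state, and they are the standard model for multi-agent reinforcement
learning \cite{Lit94}. The simplest behavior in such a game is a \emph{stationary
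Markov} policy, which consults only the current state. When rewards are
discounted, an equilibrium of this kind always exists \cite{Fin64}.

In a game with one state, Nash equilibria (NE) are hard to find
\cite{DGP09,CDT09}, but a coarse correlated equilibrium (CCE) is the solution of a
linear program. Daskalakis, Golowich and Zhang \cite{DGZ23} proved that
correlation no longer helps when there are many states. Their main theorem says
that stationary Markov CCE are \PPAD-hard to approximate, already for two players
who take turns, at constant discount and constant accuracy. Their proof simulates
the arithmetic gates of a generalized circuit, recolors the circuit so that two
players can share the gadgets, and passes through several auxiliary equilibrium
notions.

The simplest proof we know of is due to Hansen and Nie \cite{HN25}. It starts from
the \PC{} problem of \cite{DFHM24}, restricted to bipartite instances, and builds
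a gadget for each of three gate types. It then bounds the effect of distant
rewards, carries this error through each gadget, and chooses three decoding
parameters to satisfy the four resulting inequalities. Appendix~\ref{sec:related}
discusses earlier work further and lists the ideas that we take from it.

\paragraph{Overview of results.}
We reprove the hardness theorems of \cite{DGZ23} without these steps;
Table~\ref{tab:summary} compares the three proofs.
\begin{itemize}
\item Theorem~\ref{thm:perfect} is the main theorem of \cite{DGZ23}, on perfect
equilibria, with an explicit constant and for every discount factor. The only
hardness result it uses is the basic one for \PC, with no restriction on the
circuit.
\item Theorem~\ref{thm:nonperfect} is its companion for equilibria measured from
an initial distribution. It follows from the same game by averaging.
\end{itemize}
A small change to the game also removes all chance moves
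(Section~\ref{sec:det}). The learning algorithm of \cite{DGZ23} for nonstationary
equilibria is a separate result, which we do not revisit.

\begin{table}[t]
\centering\small
\caption{\small Hardness proofs for two-player turn-based games. The last row is
for discount factor $1/2$, and both explicit constants hold for rewards in
$[0,1]$.}
\label{tab:summary}
\vspace{6pt}
\begin{tabular}{l|ccc}
\toprule
 & \cite{DGZ23} & \cite{HN25} & \textbf{Theorem~\ref{thm:perfect}}\\
\midrule
Starting problem & \GC & bipartite \PC & \PC\\
Gadget types & three & three & one\\
A node is read from & a probability & a probability & a value\\
Distant rewards & additive error & additive error & no error term\\
Accuracy & unspecified & below $\frac{3-2\sqrt2}{288}\approx\frac1{1679}$ & $\frac1{392}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $\Delta(X)$ for the distributions on a finite set $X$, and $-i$ for the
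player other than $i$. Games and policies are given by rational numbers in binary.

\section{Problem Formulation \& Preliminaries}

\subsection{Stochastic games}

We use the conventions of \cite{DGZ23}. A two-player stochastic game has a set
$\MS$ of $S$ states, a finite set $\MA=\MA_1\times\MA_2$ of joint actions,
transitions $\mathbb P:\MS\times\MA\to\Delta(\MS)$, rewards
$r_1,r_2:\MS\times\MA\to[-1,1]$, a discount factor $\gamma$, and an initial
distribution $\mu\in\Delta(\MS)$. A (stationary Markov) \emph{policy} is a map
$\pi:\MS\to\Delta(\MA)$. Its \emph{value} to player $i$ at $s$ is
\[
V_i^\pi(s)=(1-\gamma)\,\E_\pi\Big[\sum_{h\ge1}\gamma^{h-1}r_i(s_h,\mathbf a_h)\ \Big|\ s_1=s\Big].
\]
If the other player follows the marginal $\pi_{-i}$, then player $i$ faces a
Markov decision process. We denote its optimal value by $V_i^{\dagger,\pi_{-i}}(s)$.

\subsection{Equilibrium notions}

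\begin{definition}[Approximate equilibria]
A policy $\pi$ is
\begin{itemize}
\item an \emph{$\ep$-perfect CCE} if $V_i^{\dagger,\pi_{-i}}(s)-V_i^\pi(s)\le\ep$
for all $i$ and $s$;
\item an \emph{$\ep$-stationary CCE} if
$\E_{s\sim\mu}\big[V_i^{\dagger,\pi_{-i}}(s)-V_i^\pi(s)\big]\le\ep$ for all $i$.
\end{itemize}
If moreover each $\pi(s)$ is a product distribution, we call $\pi$ an
\emph{$\ep$-perfect NE} or an \emph{$\ep$-stationary NE}, respectively.
\end{definition}
Every NE is a CCE, so a reduction that decodes every CCE proves hardness for both.

\subsection{Turn-based stochastic games}

A game is \emph{turn-based} if each state $s$ has a \emph{controller} whose action
alone determines the rewards and the transition probabilities at $s$. We call the
other player the \emph{opponent at $s$}, and write $\pi(a\mid s)$ for the
probability that the controller plays $a$. Values depend only on these
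probabilities. A player can therefore secure $V_i^\pi$ by following her own
marginal, which gives
\begin{equation}\label{eq:nonneg}
V_i^{\dagger,\pi_{-i}}(s)\ge V_i^\pi(s)\qquad\text{for all $i$ and $s$.}
\end{equation}
For a state $s$ with controller $i$, put
\[
\gap(s)=V_i^{\dagger,\pi_{-i}}(s)-V_i^\pi(s),\qquad
Q(s,a)=(1-\gamma)\,r_i(s,a)+\gamma\,\E_{s'\sim\mathbb P(\cdot\mid s,a)}\big[V_i^\pi(s')\big].
\]
The Bellman equations give $V_i^\pi(s)=\sum_a\pi(a\mid s)Q(s,a)$ and, together
with \eqref{eq:nonneg}, $V_i^{\dagger,\pi_{-i}}(s)\ge\max_bQ(s,b)$. Subtracting,
\begin{equation}\label{eq:regret}
\sum_a\pi(a\mid s)\Big(\max_bQ(s,b)-Q(s,a)\Big)\le\gap(s).
\end{equation}

\subsection{\PPAD{} and the \PC{} problem}

We access the class \PPAD{} \cite{Pap94} through the following problem.

\begin{definition}[\PC{} \cite{DFHM24}]
An instance consists of nodes and gates, with cycles allowed. Each gate involves
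three distinct nodes, and each node is an output of exactly one gate. The task is
to label the nodes by $0$, $1$ or $\perp$ so that every gate is satisfied. There
are two types of gate.
\begin{itemize}
\item \NOR{} has two inputs and one output. If both inputs are $0$, the output
must be $1$. If some input is $1$, the output must be $0$.
\item \PUR{} has one input and two outputs. At most one output may be $\perp$. If
the input is $0$ or $1$, both outputs must equal it.
\end{itemize}
In \emph{$\rho$-\PC}, up to a $\rho$-fraction of the gates may be violated.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{DFHM24}}]\label{thm:pc}
\PC{} is \PPAD-complete.
\end{theorem}

As in \cite{DGZ23}, one statement below assumes the \emph{PCP for \PPAD{}
conjecture} of \cite{BPR16}. We use it in the following form: \emph{there is a
constant $\rho>0$ for which $\rho$-\PC{} is \PPAD-hard}. This is equivalent to the
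form with generalized circuits \cite[Theorem 2.2]{DFHM26}; see
Appendix~\ref{sec:gates}. A proof of the conjecture has been announced
\cite{Ope26}, but we do not rely on it.

\section{\PPAD-hardness of stationary equilibria}\label{sec:results}

Fix a rational $\gamma\in(0,1)$, and set
\[
\delta=\frac{1-\gamma}{7},\qquad \ep=\gamma\delta^2 .
\]
For $\gamma=1/2$ we have $\ep=1/392$, and the next two statements then give
Theorems 3.1 and 3.2 of \cite{DGZ23}.

\begin{theorem}[Perfect equilibria]\label{thm:perfect}
In $2$-player $\gamma$-discounted turn-based games with two actions per player, it
is \PPAD-hard to find an $\ep$-perfect CCE, and hence also an $\ep$-perfect NE.
\end{theorem}

\begin{theorem}[Non-perfect equilibria]\label{thm:nonperfect}
In the same class of games:
\begin{itemize}
\item It is \PPAD-hard to find an $(\ep/S)$-stationary CCE or NE.
\item If the PCP for \PPAD{} conjecture holds with constant $\rho$, it is
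\PPAD-hard to find a $(\rho\ep/10)$-stationary CCE or NE.
\end{itemize}
\end{theorem}

\subsection{Proof overview for Theorems \ref{thm:perfect} and \ref{thm:nonperfect}}

A token walks backwards through the circuit. Player 1 moves it from a node to the
gate that computes the node, and player 2 moves it from a gate to an input. The
controller may instead stop the game for a fixed payment. Each move of the token
scores a point for the opponent.

A player who considers moving to a state $u$ responds to her \emph{value} at $u$,
which includes all later rewards. If the label of $u$ is read from an action
probability, those rewards are noise and must be kept smaller than the signal. We
read the label from that value itself. Each controller then compares the average
of the signals at the next states with a threshold, and the comparison is exact.

It remains to see that her decision makes the signal at her own state small or
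large. This holds because the action that scores for the opponent is also the only
action that prolongs the game. If it has probability $p$, the opponent's value
lies between $(1-\gamma)p$ and $p$ in magnitude, whatever happens later. To have
this property at every state and still obtain negation, we let player 1 maximize
her score and player 2 minimize his.

\section{Proofs for Section \ref{sec:results}}

Section~\ref{sec:game} defines the game and Section~\ref{sec:values} analyzes it.
Section~\ref{sec:completion} deduces both theorems, and Section~\ref{sec:det}
records a variant.

\subsection{The stop-or-pass game}\label{sec:game}

We first write all gates in one form. An \emph{inverting gate} has one or two
inputs and one or two outputs, and it requires that:
\begin{itemize}
\item[(G1)] if all inputs are $0$, then all outputs are $1$;
\item[(G2)] if some input is $1$, then all outputs are $0$;
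\item[(G3)] at most one output is $\perp$.
\end{itemize}
A \NOR{} gate is already an inverting gate. Given a \PC{} instance, replace each
\PUR{} gate, with input $u$ and outputs $v,w$, by an inverting gate from $u$ to a
new node $u'$ and an inverting gate from $u'$ to $v,w$. The two negations cancel,
so a labeling that satisfies both new gates satisfies the old one.

The game has one state for each node of the resulting circuit, controlled by
player 1, and one for each gate, controlled by player 2. It also has an absorbing
sink, at which nobody scores. The only \emph{successor} of a node is the gate of
which it is an output. The successors of a gate are its inputs. Thus the
controller of a state is the opponent at each of its successors.

Give the second output $s$ of each two-output gate the \emph{threshold} $t_s=4$.
Give every other node, and every gate, the threshold $t_s=2$. At a node or gate
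$s$, the controller has two actions:
\begin{center}
\begin{tabular}{lccl}
\toprule
 & controller scores & opponent scores & next state\\
\midrule
\Stop & $\gamma t_s/7$ & $0$ & the sink\\
\Pass & $0$ & $1$ & a uniformly random successor of $s$\\
\bottomrule
\end{tabular}
\end{center}
Player 1's reward is her score, and player 2's reward is \emph{minus} his
score.\footnote{Adding $1$ to all rewards of player 2, including those at the
sink, puts every reward in $[0,1]$ and changes no equilibrium condition.}
The initial distribution is uniform on the nodes and gates. The game can be
written down in polynomial time.

\subsection{Reading the circuit from the values}\label{sec:values}

Fix any policy $\pi$. For a node or gate $s$ with opponent $j$, define the
\emph{signal}
\[
x_s=|V_j^\pi(s)|/\delta ,
\]
and let $m_s$ be the average of $x_u$ over the successors $u$ of $s$. Scores are
nonnegative, so $\delta x_s$ is the opponent's expected discounted score from $s$,
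normalized by $1-\gamma$. Call $s$ \emph{good} if $\gap(s)\le\ep$.

\begin{lemma}\label{lem:state}
The signal at a good node or gate $s$ obeys the following table.
\begin{center}
\begin{tabular}{l|cc}
 & if $m_s\le t_s-1$ & if $m_s\ge t_s+1$\\
\hline
$s$ is a node & $x_s\le1$ & $x_s\ge6$\\
$s$ is a gate & $x_s\ge6$ & $x_s\le1$
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
Let $p$ be the probability of passing at $s$. After \Stop, the opponent never
scores. After \Pass, the opponent scores $1$ at once and an amount in $[0,1]$ at
each later step. Hence $(1-\gamma)p\le\delta x_s\le p$, that is,
\begin{equation}\label{eq:sandwich}
7p\le x_s\le p/\delta .
\end{equation}
Since $1-\gamma=7\delta$, and since the controller of $s$ is the opponent at its
successors,
\[
Q(s,\Stop)=\pm\gamma\delta\,t_s,\qquad Q(s,\Pass)=\pm\gamma\delta\,m_s ,
\]
with both signs $+$ at a node and both signs $-$ at a gate. So if
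$|m_s-t_s|\ge1$, one action is worse than the other by at least $\gamma\delta$. By
\eqref{eq:regret}, its probability is at most $\ep/(\gamma\delta)=\delta$.

In the top left and bottom right entries the worse action is \Pass. Then
$p\le\delta$, and \eqref{eq:sandwich} gives $x_s\le1$. In the other two entries it
is \Stop. Then $p\ge1-\delta\ge6/7$, and \eqref{eq:sandwich} gives $x_s\ge6$.
\end{proof}

Label a node $v$ by $0$ if $x_v\le1$, by $1$ if $x_v\ge6$, and by $\perp$
otherwise. The labels can be computed from $\pi$ in polynomial time, because the
values are the unique solution of the linear Bellman equations for $\pi$.

\begin{lemma}\label{lem:gate}
If an inverting gate $g$ and its outputs are good, then the labeling satisfies $g$.
\end{lemma}

\begin{proof}
We have $t_g=2$, and each output $v$ has $m_v=x_g$ and $t_v\in\{2,4\}$. Apply
Lemma~\ref{lem:state}.
\begin{itemize}
\item[(G1)] If all inputs are $0$, then $m_g\le1$. So $x_g\ge6$, and $x_v\ge6$ for
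each output $v$.
\item[(G2)] If some input is $1$, then $m_g\ge6/2=3$. So $x_g\le1$, and $x_v\le1$
for each output $v$.
\item[(G3)] Suppose $g$ has two outputs. If $x_g\ge3$, the one with threshold $2$
is labeled $1$. If $x_g\le3$, the one with threshold $4$ is labeled $0$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completion of the proofs}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
In an $\ep$-perfect CCE every node and gate is good. By Lemma~\ref{lem:gate} the
labeling satisfies every inverting gate, so it solves the original instance.
Theorem~\ref{thm:pc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonperfect}]
Let $\pi$ be an $\eta$-stationary CCE, and let $n=S-1$ be the number of nodes and
gates. For each player $i$, the differences
$V_i^{\dagger,\pi_{-i}}(s)-V_i^\pi(s)$ at these $n$ states sum to at most $n\eta$.
They are nonnegative by \eqref{eq:nonneg}. If $\eta=\ep/S$, all $n$ states are
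therefore good, and we conclude as before.

For general $\eta$, at most $2n\eta/\ep$ of these states fail to be good. Suppose
the original instance has $k$ gates. To each of them associate the one or two
inverting gates that represent it, together with their outputs. This partitions
the $n$ states into $k$ groups of size at most $5$, so $n\le5k$. By
Lemma~\ref{lem:gate}, an original gate is satisfied if its whole group is good.
Hence at most $10k\eta/\ep$ original gates are violated. For $\eta=\rho\ep/10$,
the labeling solves $\rho$-\PC.
\end{proof}

\subsection{Removing the chance moves}\label{sec:det}

If player 2 has three actions, both theorems hold for games with deterministic
transitions. At a gate $g$, let him choose the input to which he passes, and
redefine $m_g$ as the \emph{minimum} of the input signals. If $m_g\le t_g-1$, some
way of passing beats stopping by at least $\gamma\delta$. If $m_g\ge t_g+1$,
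stopping beats every way of passing by at least $\gamma\delta$. So the proof of
Lemma~\ref{lem:state} applies, with $p$ the total probability of passing.

Now exchange the labels, so that $x_v\le1$ means $1$ and $x_v\ge6$ means $0$. If
all inputs of $g$ are $0$, then $m_g\ge6$, so $x_g\le1$ and all outputs are $1$.
If some input is $1$, then $m_g\le1$, so $x_g\ge6$ and all outputs are $0$.
Condition (G3) is unaffected by the exchange. Thus Lemma~\ref{lem:gate} holds, and
Section~\ref{sec:completion} applies as written.

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Hardness in stochastic games.}
The reduction of \cite{DGZ23} starts from the hardness of generalized circuits at
constant accuracy \cite{Rub18}. So does the concurrent work \cite{JMS23}, which
treats turn-based games with polynomially many players. Hansen and Nie \cite{HN25}
brought \PC{} to the two-player problem and obtained an explicit constant. Farina,
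Kontogiannis, Panageas and Pollatos \cite{FKPP26} reduce \PC{} and $\rho$-\PC{} to
CCE in single-controller games. Their games are not turn-based, and they too
decode from action probabilities.

\paragraph{Sources of the construction.}
Our state space comes from \cite{DGZ23}: one player owns the nodes, the other owns
one state per gate, and there is a sink. The averaging argument for
Theorem~\ref{thm:nonperfect} is also theirs. From \cite{HN25} we take the choice
between a fixed payment and a move to a random input, at which the other player's
action earns the mover one unit. Implementing \PUR{} by two thresholds goes back
to \cite{DFHM24} and is used in \cite{HN25}. The negated \PUR{} gate appears in
\cite{CL25}. Lemma~\ref{lem:state} resembles the equilibrium condition of the
threshold games of \cite{PP21}. That opposed incentives can force mixing in a
turn-based game was shown in \cite{ZGL05}.

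What we add is the decoding by values, together with the single stop-or-pass rule,
played by a maximizer and a minimizer, that makes \eqref{eq:sandwich} hold at
every node and gate. (Values also serve as the variables in \cite{HN25}, but in
their proof of \emph{membership} in \PPAD.)

\section{On the Form of the PCP for \PPAD{} Conjecture}\label{sec:gates}

This appendix concerns only the hypothesis in the second part of
Theorem~\ref{thm:nonperfect}. The problem $(\alpha,\beta)$-\GC{} asks for values
in $[0,1]$ that satisfy all but a $\beta$-fraction of the gates of a generalized
circuit within error $\alpha$. By \cite[Theorem 2.2]{DFHM26}, it is \PPAD-hard for
some constants $\alpha,\beta>0$ if and only if $\rho$-\PC{} is \PPAD-hard for some
constant $\rho>0$. That theorem is stated with \textsf{NAND} gates, which become
\NOR{} gates when the labels $0$ and $1$ are exchanged.

The theorem uses the standard \GC{} gates. These include constants, scaling by a
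number in $[0,1]$, truncated addition and subtraction, and comparison. The
conjecture as stated in \cite{DGZ23} uses exact constants $0$ and $1$,
comparisons, and truncated sums $\xi y+\zeta z$ with $\xi,\zeta\in[-1,1]$. It
implies the standard form, as follows. Replace each truncated sum by two scalings
and one addition or subtraction, or by the constant $0$ if $\xi,\zeta\le0$. Take an
$(\alpha/5,\beta/3)$-solution of the new circuit, and round the outputs of those
original constant gates that it satisfies. Each original gate has at most three
replacements, and rounding moves each of its inputs by at most $\alpha/5$. It is
thus satisfied within error $\alpha$ whenever its replacements are satisfied,
which yields an $(\alpha,\beta)$-solution of the original circuit.

\end{document}
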